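# The exact computational threshold of the (2,q)-group restricted compatibility condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex group penalties are often recommended because their oracle inequalities hold under weaker design conditions than those of convex penalties. A recent example is the NS³R estimator of Xie and Yang, which is analyzed under a $(2,q)$-group restricted compatibility condition with constants $\kappa$ and $\gamma$. We determine how much of this advantage an efficient algorithm can retain. For orthonormal groups of equal size, every $0<q<1$ and every smoothing weight, we give a variational formula for a threshold $\kappa_*\in(0,1)$. If $\kappa>\kappa_*$, a convex square-root program with a suitable within-group norm attains the rate $n^{-1/2}$, improving the rate $n^{-1/(4-2q)}$ proved for NS³R. If $\kappa<\kappa_*$, then under the randomized exponential time hypothesis no polynomial-time algorithm beats the zero estimator by a constant factor, even without noise. The threshold stays away from zero as $q\uparrow1$, and simply setting $q=1$ in the penalty does not in general reach it. The same dichotomy holds for every positive, subadditive, $q$-homogeneous group penalty.

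## 1. Introduction

Consider the linear model
$$
y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n), \tag{1}
$$
in which the $p=JT$ coefficients form $J$ groups of size $T$, and only $s$ groups of $\beta^*$ are nonzero. Building on square-root regularization [2–4], Xie and Yang [1] proposed the NS³R estimator. It minimizes
$$
\frac{\|y-X\beta\|_2}{\sqrt n}+\frac{\lambda T^{q/2}}{n}\sum_{j=1}^J\Big\{\alpha\|\beta_j\|_2^q+(1-\alpha)\|D\beta_j\|_2^q\Big\}, \tag{2}
$$
where $0<q<1$, $0<\alpha\le1$, and $D$ takes first differences within a group.

Their oracle inequality has a slower rate than that of the group square-root Lasso. Its stated advantage is a weaker assumption, the $(2,q)$-group restricted compatibility condition (GRCC), which descends from the $q$-restricted eigenvalue conditions of [5, 6]. However, the inequality concerns a global minimizer of (2), while their algorithm is only shown to reach a stationary point. We ask when any efficient method can have such a guarantee.

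Global minimization with an $\ell_q$ penalty is strongly NP-hard [7, 8], but this does not settle the question for designs that satisfy a compatibility condition. The closest statistical lower bound is due to Zhang, Wainwright and Jordan [9]. Under a complexity assumption, they show that efficient estimators with sparse output must pay for a small restricted eigenvalue in their prediction error. Gupte, Vafa and Vaikuntanathan [10] derive hardness from lattice problems. Lin, Mirrokni and Woodruff [11] prove a conditional lower bound on output sparsity in terms of the restricted condition number. These works describe how performance degrades as conditioning worsens. Here all constants are fixed, and we locate the exact value at which estimation becomes intractable.

The contributions are as follows.

- We associate with the nonconvex penalty a norm $\|\cdot\|_\psi$ and a threshold $\kappa_*$. Without smoothing, $\kappa_*$ is the value of a two-variable saddle problem. For example, $\kappa_*\approx0.515$ when $q=1/2$ and $\gamma=3$.
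- Above $\kappa_*$, square-root regression with this norm attains the group Lasso rate. Its tuning depends on none of $\sigma$, $s$ and the size of $\beta^*$. In the same regime, criterion (2) with $q=1$ can be inconsistent.
- Below $\kappa_*$, nontrivial estimation in polynomial time contradicts the randomized exponential time hypothesis.

Several ideas come from earlier work. The upper bound uses Maurey's sampling method, as in the transfer principles of [12–14]. The norm is a homogeneous convex envelope of the kind studied by Obozinski and Bach [15]. The reduction combines linear encodings of labeling problems [16], consistency between planes [17], and dense games of subexponential size [18]. It hides one direction of low variance, as do the negatively spiked designs of [19]. Turning the worst instance of a relaxation into a matching hardness result follows the pattern of Raghavendra [20].

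Section 2 defines the threshold and gives the upper bound. Section 3 gives the lower bound, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1. The condition and its convex surrogate

Write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_n=\|\cdot\|/\sqrt n$, and $\|\Delta\|_{2,t}=(\sum_j\|\Delta_j\|^t)^{1/t}$. Let $\mathbb G$ be the group support of $\beta^*$, so that $|\mathbb G|=s$. Throughout, the groups are orthonormal: $X_j^\top X_j=nI_T$. For $T=1$ this is the usual column normalization.

Fix $0<q<1$. We call $\psi:\mathbb R^T\to[0,\infty)$ *admissible* if, for some $\bar\alpha>0$,
$$
\psi(cv)=|c|^q\psi(v),\qquad \psi(v+w)\le\psi(v)+\psi(w),\qquad \bar\alpha\|v\|^q\le\psi(v)\le\|v\|^q,
$$
and $\psi(v_+)=1$ for some unit vector $v_+$. Up to a constant factor, the NS³R penalty is
$$
\psi(v)=\frac{\alpha\|v\|^q+(1-\alpha)\|Dv\|^q}{\alpha+(1-\alpha)\|D\|_2^q},\qquad \bar\alpha=\frac{\alpha}{\alpha+(1-\alpha)\|D\|_2^q}. \tag{3}
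$$
It is admissible, with $v_+$ a top right singular vector of $D$. We take $D=0$ when $T=1$.

**Definition 1 (GRCC).** The design satisfies the GRCC with constants $\kappa>0$ and $\gamma>1$ if
$$
\|\Delta_{\mathbb G}\|_{2,1}\le\frac{\sqrt s\,\|X\Delta\|_n}{\kappa}\quad\text{whenever}\quad\sum_{j\notin\mathbb G}\psi(\Delta_j)\le\gamma\sum_{j\in\mathbb G}\psi(\Delta_j). \tag{4}
$$

For the penalty (3), this is Definition 1 of [1] with equal group sizes. The cone is printed there with squared norms. We use $q$-th powers, as Proposition 1 of [1] and the proofs there do.

Define
$$
f(v)=\big(\|v\|^{2-2q}\psi(v)\big)^{1/(2-q)},\qquad \|v\|_\psi=\min\Big\{\sum_kf(v_k):\ \sum_kv_k=v\Big\}, \tag{5}
$$
where the sums are finite. Thus $\|\cdot\|_\psi$ is the norm whose unit ball is the convex hull of the compact set $\{f\le1\}$. It satisfies
$$
\bar\alpha\|v\|\le\bar\alpha^{1/(2-q)}\|v\|\le\|v\|_\psi\le\|v\|.
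$$
Hölder's inequality gives, for any finite family of vectors,
$$
\Big(\sum_j\|v_j\|_\psi\Big)^{2-q}\le\Big(\sum_j\psi(v_j)\Big)\Big(\sum_j\|v_j\|^2\Big)^{1-q}. \tag{6}
$$

### 2.2. The threshold

A *profile* is a finite list $a=(a_1,\dots,a_r)$ of vectors in $\mathbb R^T$, not all zero. Let $I$ be uniform on $\{1,\dots,r\}$. A *spread* of $a$ is a square-integrable random vector $Z$ with $\mathbb E[Z\mid I]=a_I$.

**Definition 2 (Threshold).** Put
$$
R_\gamma(a,Z)=\frac{\mathbb E\|Z-a_I\|^2+\Big\{\dfrac{(\mathbb E\|a_I\|_\psi)^{2-q}}{\gamma\,\mathbb E\psi(Z)}\Big\}^{1/(1-q)}}{(\mathbb E\|Z\|)^2},\qquad \kappa_*^2=\sup_a\,\inf_ZR_\gamma(a,Z). \tag{7}
$$

The numerator is the variance spent in moving a vector at random from the cone of $\|\cdot\|_\psi$ into the cone in (4). The first term is spent on $\mathbb G$ and the second on its complement.

The ratio is unchanged when $a$ and $Z$ are multiplied by the same nonzero scalar. Taking $Z=a_I\pm bv_+$ with $b\to\infty$ shows that $\inf_ZR_\gamma(a,Z)\le1$. To evaluate (7), define for $\gamma>0$
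$$
\kappa_0(q,\gamma)^2=\inf_{b>0}\ \max_{0\le x\le1}\ \frac{b^2-x^2+(\gamma b^q)^{-1/(1-q)}}{(1+b-x)^2}. \tag{8}
$$

**Proposition 1.** *For the penalty (3),*
$$
\frac1{1+\gamma^{1/(2-q)}}\le\kappa_0(q,\gamma)\le\kappa_*\le\min\big\{\kappa_0(q,\bar\alpha\gamma),\ \sqrt2\,\gamma^{-1/(2-q)}\big\}<1 .
$$
*In particular, $\kappa_*=\kappa_0(q,\gamma)$ if $\alpha=1$ or $T=1$.*

### 2.3. Theoretical properties above the threshold

Above $\kappa_*$, the nonconvex condition implies a convex one.

**Proposition 2.** *Let $\psi$ be admissible, let $\kappa>\kappa_*$, and put $\kappa_1^2=(\kappa^2-\kappa_*^2)/2$. There are $\eta\in(0,1/4)$ and $s_1$, depending only on $q,\gamma,\kappa,\kappa_*$, with the following property. If $s\ge s_1$ and (4) holds, then*
$$
\|\Delta_{\mathbb G}\|_{2,1}\le\frac{\sqrt s\,\|X\Delta\|_n}{\kappa_1}\quad\text{whenever}\quad\sum_{j\notin\mathbb G}\|\Delta_j\|_\psi\le(1+\eta)^2\sum_{j\in\mathbb G}\|\Delta_j\|_\psi . \tag{9}
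$$

Choose a norm $\Omega$ with $\|v\|_\psi\le\Omega(v)\le(1+\eta)\|v\|_\psi$. For $\delta\in(0,1)$, set
$$
\tilde\beta\in\arg\min_\beta\ \|y-X\beta\|_n+\mu\sum_{j=1}^J\Omega(\beta_j),\qquad \mu=\frac{2(2+\eta)}{\eta\bar\alpha}\cdot\frac{\sqrt T+\sqrt{2\log(J/\delta)}}{\sqrt n}. \tag{10}
$$
We may take $\Omega$ to be a fixed polyhedral norm. Then (10) is a second-order cone program of polynomial size.

**Theorem 1 (Oracle inequality).** *Under the assumptions of Proposition 2, suppose that $8s\mu^2\le\kappa_1^2$. With probability at least $1-\delta-2e^{-n/4}$,*
$$
\|X(\tilde\beta-\beta^*)\|_n\le\frac{32\,\sigma\mu\sqrt s}{\kappa_1},\qquad \|\tilde\beta-\beta^*\|_{2,1}\le\frac{192\,\sigma\mu s}{\bar\alpha\kappa_1^2}.
$$
*If $\sigma=0$, then $\tilde\beta=\beta^*$.*

**Remark 1.** (i) The prediction error is of order $\sigma\sqrt{s(T+\log J)/n}$. Theorem 1 of [1] gives a bound of order $n^{-1/(4-2q)}$ in $n$, with a tuning parameter that involves $s$ and a bound on $\beta^*$.

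(ii) The proofs use only $\|X_j\|_2^2\le n$. If $\|X_j\|_2^2\le\zeta n$, the results apply after rescaling whenever $\kappa>\sqrt\zeta\,\kappa_*$.

(iii) For the penalty (3), $f$ is a concave, increasing, homogeneous function of the pair $(\|v\|,\|Dv\|)$. It is therefore an infimum of norms $c_1\|v\|+c_2\|Dv\|$. In effect, $\|\cdot\|_\psi$ splits each group into components and gives each component its own smoothing weight.

The obvious convex alternative is (2) with $q=1$, the convex counterpart [4] of NS³R. It can fail above the threshold.

**Proposition 3.** *Consider the penalty (3) with $T\ge2$, and let $\kappa<\kappa_0(q,\gamma\bar\alpha^{1-q})$. There is $c>0$ such that, for arbitrarily large $s$ and all sufficiently large $n$, some pair $(X,\beta^*)$ satisfies (4) and has the following property. For every $y$ and every $\lambda>0$, each minimizer $\hat\beta$ of (2) with exponent one obeys $\|\hat\beta-\beta^*\|_{2,1}\ge c\|\beta^*\|_{2,1}$.*

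As $\alpha\to0$, the bound $\kappa_0(q,\gamma\bar\alpha^{1-q})$ tends to $1$, whereas $\kappa_*\le\sqrt2\,\gamma^{-1/(2-q)}$ for every $\alpha$.

## 3. Computational lower bound

### 3.1. Hardness below the threshold

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

**Theorem 2 (Lower bound).** *Assume rETH. Fix an admissible $\psi$ and constants $\gamma>1$, $0<\kappa<\kappa_*$, $t>0$ and $\delta\in(0,1)$. There is a finite set $\mathcal V\subset\mathbb Q^T\setminus\{0\}$ for which no randomized polynomial-time algorithm solves the following problem.*

*The input is $(X,X\beta^*,s)$, where $X$ is rational with orthonormal groups, the $s$ nonzero groups of $\beta^*$ belong to $\mathcal V$, and (4) holds. With probability at least $\delta$, the output must satisfy*
$$
\|\hat\beta-\beta^*\|_{2,t}\le(1-\delta)\|\beta^*\|_{2,t}. \tag{11}
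$$

**Remark 2.** (i) These instances are statistically easy. By (4), $\beta^*$ is the unique minimizer of $\sum_j\psi(\beta_j)$ subject to $X\beta=X\beta^*$.

(ii) The reduction can add noise itself. It has $s\to\infty$ and $J\le s^2$, and it allows $n$ to be any polynomially bounded perfect square that is at least $s^2$. Take $\sigma=1$ and $n\asymp s^{2/q}\log J$. The estimation bound (16) of [1] is then $o(s)$, while $\|\beta^*\|_{2,q}^q\asymp s$. So for $\kappa<\kappa_*$ no efficient estimator satisfies that bound. This covers the DS-IRLS-th algorithm of [1], run for polynomial time with any efficiently computed initialization and tuning.

(iii) One can also arrange $p\gg n$ by appending copies of a group that is orthogonal to all the others. This preserves (4).

(iv) When $q=1$, convex programming works for every $\kappa>0$. In contrast, Proposition 1 gives $\kappa_*\ge1/(1+\gamma)$ for every $q<1$. The threshold is thus discontinuous at $q=1$.

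### 3.2. Construction of the hard designs

Call a CNF formula *simple* if each clause has at most three variables, each variable occurs in exactly three clauses, and there is at most one satisfying assignment.

The first lemma encodes such a formula in a subspace. It is a promise version of the $\ell_1$–$\ell_2$ distortion problem, whose inapproximability is studied in [21]. We need control of every direction in the satisfiable case as well, and we prove the lemma from first principles.

**Lemma 1 (A hidden direction).** *Given a simple formula on $N$ variables, a randomized algorithm running in time $2^{O(N^{2/3}\log^2N)}$ produces a rational subspace $W\subset\mathbb R^{p_0}$ and an integer $s_0\ge1$. With probability $1-o(1)$, there is a set $S_0\subset\{1,\dots,p_0\}$ such that $\mathbf 1_{S_0}\in W$ and*
$$
\min_{c\in\mathbb R}\|h-c\mathbf 1_{S_0}\|\le\frac{C}{\sqrt N}\,\frac{\|h\|_1}{\sqrt{s_0}}\qquad\text{for all }h\in W. \tag{12}
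$$
*Here $C$ is an absolute constant. If the formula is satisfiable then $|S_0|=s_0$, and otherwise $S_0=\emptyset$.*

The second lemma describes designs that realize the value in (7). Suppose $\mathbb G$ is split into $r$ equal parts $\mathbb G_1,\dots,\mathbb G_r$. Let $m_i(\Delta)$ be the average of $\Delta_j$ over $\mathbb G_i$. For a profile $a$, let $\beta^a$ equal $a_i$ on $\mathbb G_i$ and zero outside $\mathbb G$.

**Lemma 2 (A criterion for the GRCC).** *Fix a profile $a$, a number $\omega>0$, and $\kappa$ with $\kappa^2<\inf_ZR_{\gamma\omega^{q-2}}(a,Z)$. There is $\epsilon>0$ such that the following condition implies (4): for every $\Delta$ there is $c\in\mathbb R$ with*
$$
\begin{aligned}
\|\Delta-c\beta^a\|/\sqrt s&\le\|X\Delta\|_n/\sqrt s+\epsilon\Lambda,\\
\max_i\|m_i(\Delta)-ca_i\|&\le\epsilon\Lambda,\\
\frac1s\sum_{j\notin\mathbb G}\|\Delta_j\|_\psi&\ge\omega|c|\,\mathbb E\|a_I\|_\psi-\epsilon\Lambda,
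\end{aligned} \tag{13}
$$
*where $\Lambda=\|X\Delta\|_n/\sqrt s+\|\Delta\|_{2,1}/s+|c|$.*

Since $\Lambda\ge|c|$, it suffices to verify (13) with $\epsilon/2$ for a profile $a'$ sufficiently close to $a$.

---

**Algorithm 1.** From a formula to a regression instance

**Input:** a simple formula on $N$ variables, and a profile $a'\in\mathbb Q^{rT}$ whose $r$ vectors are nonzero.

1. Compute $W\subset\mathbb R^{p_0}$ and $s_0$ by Lemma 1. Put $M=2Np_0$, $L=M^4$ and $s=rLs_0$.
2. Index the groups by $(j,i,l)$ with $j\le p_0$, $i\le r$ and $l\le L$. For a coefficient vector $\Delta$, put $\bar\Delta_{ji}=L^{-1}\sum_l\Delta_{jil}$, so that $\bar\Delta\in\mathbb R^{p_0}\otimes\mathbb R^{rT}$.
3. Let $\Pi$ be the orthogonal projection onto $\{h\otimes a':h\in W\}$, and define
$$
\mathcal L\Delta=\Big((\Delta_{jil}-\bar\Delta_{ji})_{j,i,l},\ \ M\sqrt L\,(\bar\Delta-\Pi\bar\Delta),\ \ M\sqrt L\,\big(\textstyle\sum_j\bar\Delta_{ji}\big)_i\Big). \tag{14}
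$$
4. Pair $(j,i,2l-1)$ with $(j,i,2l)$. Obtain $X$ from Lemma A.2 with $\xi=1+1/M$ and a perfect square $n\ge s^2$.

**Output:** $X$, $s$, and the vector $y=(\sqrt n/\xi)\,(0,0,M\sqrt L\,s_0a')$, padded with zeros.

---

If the formula is satisfiable, then $y=X\beta^*$ for $\beta^*_{jil}=\mathbf 1\{j\in S_0\}\,a_i'$. The response is thus computed without knowledge of $S_0$.

## 4. Conclusions and future works

The $(2,q)$-GRCC has two regimes. Above $\kappa_*$, a convex program improves on the rate proved for NS³R. Below $\kappa_*$, the estimation guarantee of the global NS³R minimizer is unavailable to every efficient method, assuming rETH.

The lower bound is a worst-case statement about estimation. It does not address prediction by arbitrary fitted vectors, or the finite-sample benefits of nonconvex penalties on typical designs. The boundary case $\kappa=\kappa_*$ is not decided here, nor is the exact threshold for unequal or non-orthonormal groups.

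## Appendix A. Supporting Preliminary Lemmas

**Lemma A.1.** *Under rETH, satisfiability of simple formulas cannot be decided in randomized time $2^{o(N)}$.*

*Proof.* We use two published results.

- If 3-CNF formulas with at most one solution can be decided in randomized time $O(2^{cN})$ for every $c>0$, then so can 3-SAT [22].
- For every $c>0$, a 3-CNF formula can be written, in time $2^{cN}\mathrm{poly}(N)$, as a disjunction of at most $2^{cN}$ 3-CNF formulas on the same variables with $O_c(N)$ clauses each [23].

If the original formula has at most one solution, so does each member of the disjunction. In each member, delete the unused variables. Replace the occurrences of each repeated variable by separate copies joined in a cycle of implications. Add two tautological clauses for each variable that occurs only once. The result is an equisatisfiable simple formula on $O_c(N)$ variables. A $2^{o(N)}$ algorithm for simple formulas, with its error reduced by repetition, would therefore contradict rETH. ∎

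**Lemma A.2.** *Let $\mathcal L$ be a matrix with $n_0$ rows whose group blocks satisfy $\|\mathcal L_j\|_2\le\xi$. Suppose the groups are matched in pairs $\{j,j'\}$ with $\mathcal L_j^\top\mathcal L_j=\mathcal L_{j'}^\top\mathcal L_{j'}$. For every $n\ge n_0+2TJ$, there is a design $X$ with orthonormal groups such that:*

1. *$\|\mathcal L\Delta\|\le\xi\|X\Delta\|_n$ for all $\Delta$;*
2. *$X\beta=(\sqrt n/\xi)(\mathcal L\beta,0)$ whenever $\beta_j=\beta_{j'}$ for all pairs.*

*If $\mathcal L$, $\xi$ and $\sqrt n$ are rational, then $X$ can be taken rational and computed in randomized polynomial time.*

*Proof.* For each pair, write $\xi^2I_T-\mathcal L_j^\top\mathcal L_j=C_j^\top C_j$ and append the rows $C_j(\Delta_j-\Delta_{j'})$. Pad with zero rows and multiply by $\sqrt n/\xi$.

In the rational case, symmetric Gaussian elimination writes $\xi^2I_T-\mathcal L_j^\top\mathcal L_j$ as $\sum_{i\le T}d_iw_iw_i^\top$ with rational $w_i$ and rational $d_i\ge0$. Each $d_i$ is a sum of four rational squares, which can be found in randomized polynomial time [24]. So $C_j$ can be taken rational with at most $4T$ rows. ∎

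## Appendix B. Technical Proofs of Main Results

### Proof of Proposition 1

The argument is valid for every $\gamma>0$. Put $\tau(b)=(\gamma b^q)^{-1/(1-q)}$ and $b_0=\gamma^{-1/(2-q)}$, so that $\tau(b_0)=b_0^2$.

*Bounds on $\kappa_0$.* Take $x=0$ in (8). The numerator is at least $\max(b,b_0)^2$, which gives $\kappa_0\ge b_0/(1+b_0)$. For $b\ge1$ and $x\in[0,1]$, we have $(1+b-x)^2-(b^2-x^2)\ge1$. Choosing $b\ge1$ with $\tau(b)<1$ gives $\kappa_0<1$.

*Upper bounds on $\kappa_*$.* Normalize a profile so that $\mathbb E\|a_I\|=1$. Then $\mathbb E\|a_I\|_\psi\le1$. Fix $b>0$. If $\|a_I\|\ge b$, let $Z=a_I$. Otherwise, let $Z$ take two opposite values of norm $b$, with mean $a_I$. For $x=\mathbb E\min(\|a_I\|,b)\in[0,1]$, this gives
$$
\mathbb E\|Z\|=1+b-x,\qquad \mathbb E\|Z-a_I\|^2\le b^2-x^2,\qquad \mathbb E\psi(Z)\ge\bar\alpha b^q .
$$
Hence $\kappa_*\le\kappa_0(q,\bar\alpha\gamma)$.

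Since $\|Dv\|\ge\|D\|_2|\langle v,v_+\rangle|$, we have
$$
\psi(v)\ge|\langle v,v_+\rangle|^q. \tag{B.1}
$$
Define a second spread as follows. Whenever $|\langle a_I,v_+\rangle|<b_0$, replace this coordinate by $\pm b_0$ with the same mean. Then $\mathbb E\|Z-a_I\|^2\le b_0^2$, $\psi(Z)\ge b_0^q$ and $\mathbb E\|Z\|\ge1$. Hence $\kappa_*^2\le2b_0^2$.

*Lower bound on $\kappa_*$.* The function
$$
g(b,x)=b^2-x^2+\tau(b)-\kappa_0^2(1+b-x)^2
$$
is convex in $b>0$ and concave in $x\in[0,1]$, and $\max_xg(b,x)\ge0$ for each $b$. By Sion's minimax theorem, some $x\in[0,1]$ satisfies $g(b,x)\ge0$ for all $b>0$. Consider the profile
$$
a_i=\big(x+(1-x)r\,\mathbf 1\{i=1\}\big)v_+,\qquad i\le r. \tag{B.2}
$$
By (B.1), $f(v)\ge|\langle v,v_+\rangle|$. Therefore $\|v_+\|_\psi=1$ and $\mathbb E\|a_I\|_\psi=1$.

For any spread $Z$, put $Z'=Z-a_I+xv_+$ and $b^2=\mathbb E\|Z'\|^2\ge x^2$. Then
$$
\mathbb E\|Z-a_I\|^2=b^2-x^2,\qquad \mathbb E\|Z\|\le1+b-x,\qquad \mathbb E\psi(Z)\le b^q+r^{q-1}=:b_1^q .
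$$
Using $g(b_1,x)\ge0$ and $1+b-x\ge\max(1,b)$, we obtain
$$
R_\gamma(a,Z)\ge\kappa_0^2-\frac{b_1^2-b^2}{\max(1,b)^2}\ge\kappa_0^2-\big\{(1+r^{q-1})^{2/q}-1\big\}.
$$
Let $r\to\infty$. ∎

### Proof of Proposition 2

We construct a random vector $\Theta$ that has mean $\Delta$ and lies in the cone of (4) with high probability. Let $\Delta$ belong to the cone in (9), with $\Delta_{\mathbb G}\ne0$.

*On the support.* Regard $(\Delta_j)_{j\in\mathbb G}$ as a profile $a$, and choose a spread $Z^0$ with $R_\gamma(a,Z^0)\le\kappa_*^2+\eta$. Rescale $\Delta$ and $Z^0$ so that $\mathbb E\|Z^0\|=1$. Then $\|\Delta_{\mathbb G}\|_{2,1}\le s$ and $F_0:=\mathbb E\|a_I\|_\psi\le1$.

If $\mathbb E\psi(Z^0)\ge\eta^q/2$, let $Z=Z^0$. Otherwise, let $Z=Z^0\pm\eta v_+$ with an independent fair sign, so that $\mathbb E\psi(Z)\ge\eta^q-\mathbb E\psi(Z^0)$. Put $V=\mathbb E\|Z-a_I\|^2$ and $\Psi=\mathbb E\psi(Z)$. In both cases,
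$$
\Psi\ge\frac{\eta^q}2,\qquad \mathbb E\|Z\|\ge1,\qquad V+\Big(\frac{F_0^{2-q}}{\gamma\Psi}\Big)^{1/(1-q)}\le\kappa_*^2+2\eta\le2. \tag{B.3}
$$
For $j\in\mathbb G$, draw $\Theta_j$ independently from the law of $Z$ given $I=j$.

The sum $Y_1=\sum_{\mathbb G}\|\Theta_j\|$ has mean at least $s$ and variance at most $sV\le2s$. Since $|\psi(\Theta_j)-\psi(\Delta_j)|\le\|\Theta_j-\Delta_j\|^q$, the sum $Y_2=\sum_{\mathbb G}\psi(\Theta_j)$ has mean $s\Psi$ and variance at most $sV^q\le2s$.

*Off the support.* Put $F=(1+\eta)^2F_0$, and define $\tau$ by $\tau^{q-1}F=(1-\eta)\gamma\Psi$. By (B.3), $\tau$ is bounded above in terms of $q,\gamma,\eta$, and
$$
V+\tau F\le\kappa_*^2+O_q(\eta). \tag{B.4}
$$
For $j\notin\mathbb G$, write $\Delta_j=\sum_kv_{jk}$ with nonzero pieces attaining (5). Then $\sum_{j,k}f(v_{jk})\le sF$. Set $t_{jk}=\tau\{\psi(v_{jk})/\|v_{jk}\|^2\}^{1/(2-q)}$. Direct substitution gives
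$$
t_{jk}\|v_{jk}\|^2=\tau f(v_{jk}),\qquad t_{jk}^{q-1}\psi(v_{jk})=\tau^{q-1}f(v_{jk}),\qquad \|t_{jk}v_{jk}\|\le\tau .
$$
Let $n_{jk}$ be independent Poisson variables with means $1/t_{jk}$, and put $\Theta_j=\sum_kn_{jk}t_{jk}v_{jk}$. By subadditivity,
$$
\sum_{j\notin\mathbb G}\psi(\Theta_j)\le Y_3:=\sum_{j,k}n_{jk}\psi(t_{jk}v_{jk}).
$$
Moreover, $\mathbb EY_3\le(1-\eta)\gamma\Psi s$ and $\operatorname{Var}Y_3\le\tau^q\,\mathbb EY_3$.

*Conclusion.* By Chebyshev's inequality, with probability at least $1-C_{q,\gamma,\eta}/s$,
$$
Y_3\le(1-\eta/2)\gamma\Psi s\le\gamma Y_2\qquad\text{and}\qquad Y_1\ge(1-\eta)s .
$$
On this event, (4) gives $\|X\Theta\|_n^2\ge(1-\eta)^2\kappa^2s$. On the other hand, independence and $\|X_jv\|_n\le\|v\|$ give
$$
\mathbb E\|X\Theta\|_n^2\le\|X\Delta\|_n^2+s(V+\tau F).
$$
Together with (B.4), these bounds yield
$$
\frac{\|X\Delta\|_n^2}{s}\ge\Big(1-\frac{C_{q,\gamma,\eta}}s\Big)(1-\eta)^2\kappa^2-\kappa_*^2-O_q(\eta).
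$$
Choose $\eta$ small and then $s_1$ large, so that the right side is at least $\kappa_1^2$. Since $\|\Delta_{\mathbb G}\|_{2,1}\le s$, (9) follows. ∎

### Proof of Theorem 1

Put $\Delta=\tilde\beta-\beta^*$ and $\theta=\eta/(2+\eta)$, and write $\Omega(\Delta)=\sum_j\Omega(\Delta_j)$. Suppose $\sigma>0$. By Gaussian concentration and the chi-square Chernoff bounds, with the stated probability,
$$
\frac\sigma2\le\|\varepsilon\|_n\le2\sigma,\qquad \max_j\frac{\|X_j^\top\varepsilon\|}{\sqrt n}\le\sigma\big(\sqrt T+\sqrt{2\log(J/\delta)}\big).
$$
On this event, $|\varepsilon^\top X\Delta|/n\le\theta\mu\|\varepsilon\|_n\Omega(\Delta)$. Convexity of the loss and optimality of $\tilde\beta$ give
$$
-\theta\mu\,\Omega(\Delta)\le\|y-X\tilde\beta\|_n-\|\varepsilon\|_n\le\mu\{\Omega(\Delta_{\mathbb G})-\Omega(\Delta_{\mathbb G^c})\}.
$$
These inequalities also hold when $\varepsilon=0$. They imply $\Omega(\Delta_{\mathbb G^c})\le(1+\eta)\Omega(\Delta_{\mathbb G})$, so (9) applies.

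Put $e=\|X\Delta\|_n$ and $\nu=2\mu\sqrt s/\kappa_1$. Then $\mu\Omega(\Delta_{\mathbb G})\le\nu e$, and
$$
e^2=\|y-X\tilde\beta\|_n^2-\|\varepsilon\|_n^2+\frac{2\varepsilon^\top X\Delta}n\le2(1+\eta)\|\varepsilon\|_n\nu e+\nu^2e^2 .
$$
Since $\nu^2\le1/2$, we obtain $e\le16\sigma\nu$. Finally,
$$
\|\Delta\|_{2,1}\le\frac{2+\eta}{\bar\alpha}\,\Omega(\Delta_{\mathbb G})\le\frac{6\sqrt s\,e}{\bar\alpha\kappa_1}. \qquad∎
$$

### Proof of Lemma 1

Assume that $N$ is large. Put
$$
d=\lceil N^{1/3}\rceil,\qquad m=7\lceil\log_2N\rceil,\qquad k=4md^2 .
$$
Let $\mathbb F$ be a prime field with $N^{120}\le|\mathbb F|\le2N^{120}$, and let $H=\{1,\dots,d\}\subset\mathbb F$.

**Step 1: encoding the assignments.** Color the clauses independently and uniformly by $H$. The *cell* of a variable is the multiset of colors of its three clauses.

Each variable shares a clause with at most six others. The variables therefore split into seven classes, within each of which the cells are independent. A given cell has probability at most $6/N$, so it receives $l$ or more variables from one class with probability at most $6^l/l!$. Hence, with probability $1-o(1)$, every cell holds at most $m$ variables. Assume this, and order the variables in each cell.

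For an assignment $z$, let $P_z:\mathbb F^3\to\mathbb F^m$ be the polynomial map of degree less than $d$ in each argument whose value at $(i,j,l)\in H^3$ lists the bits of $z$ in the cell $\{i,j,l\}$, padded with zeros. It is symmetric in its arguments. For $i\in H$, the slice $P_z(i,\cdot,\cdot)$ depends only on the variables that occur in clauses of color $i$. There are at most $md^2$ of these.

**Step 2: evaluation points.** Let $\mathcal P$ be the set of pairs $A=(A_1,A_2)$ of symmetric polynomial maps $\mathbb F^2\to\mathbb F^m$ of degree less than $d$ in each argument. Then $|\mathcal P|\le|\mathbb F|^{k/2}$.

Call $x\in\mathbb F$ a *collision point* of $\mathcal A\subset\mathcal P$ if $A(x,\cdot)=A'(x,\cdot)$ for two distinct members $A,A'$ of $\mathcal A$. Two distinct elements of $\mathcal P$ have fewer than $d$ collision points.

Let $E$ consist of $N^{15}$ independent uniform elements of $\mathbb F$. With probability $1-o(1)$, they are distinct and
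$$
\text{every nonempty }\mathcal A\subset\mathcal P\text{ has fewer than }k|\mathcal A|\text{ collision points in }E. \tag{B.5}
$$
Indeed, only sizes $l=|\mathcal A|\le|E|$ matter, and such a set has fewer than $d|E|^2$ collision points in $\mathbb F$. A union bound shows that (B.5) fails with probability at most
$$
\sum_{l\ge1}|\mathbb F|^{kl/2}\Big(\frac{d|E|^3}{|\mathbb F|}\Big)^{kl}\le\sum_{l\ge1}\Big(\frac d{|E|}\Big)^{kl}=o(1).
$$

**Step 3: the subspace.** A *block* is a pair $u=(u_1,u_2)\in H\times E$, and $s_0=d|E|$ is the number of blocks. A *label* of $u$ is an element $A\in\mathcal P$ such that $A_1=P_z(u_1,\cdot,\cdot)$ for some assignment $z$ that satisfies all clauses of color $u_1$. The coordinates of $\mathbb R^{p_0}$ are the pairs $(u,A)$.

For a block $v$, let $A|_v$ be the $2\times2$ array $(A_\mu(v_\nu,\cdot))_{\mu,\nu}$. A label $A$ of $u$ *agrees* with a label $B$ of $v$ if $A|_v=(B|_u)^\top$. Define $W$ by the equations
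$$
\sum_{A:\,A|_v=\Xi}h_{u,A}=\sum_{B:\,B|_u=\Xi^\top}h_{v,B}\qquad\text{for all blocks }u,v\text{ and all arrays }\Xi. \tag{B.6}
$$
The construction takes time $|\mathbb F|^{O(k)}=2^{O(N^{2/3}\log^2N)}$.

If the formula has a solution $z^*$, the *true* label of $u$ is $(P_{z^*}(u_1,\cdot,\cdot),P_{z^*}(u_2,\cdot,\cdot))$. If it has none, no label is true. Let $S_0$ be the set of coordinates of the true labels. True labels agree with one another by symmetry, so $\mathbf 1_{S_0}\in W$.

Now fix $h\in W$ with $\|h\|_1=s_0$, and put $\ell_u=\sum_A|h_{u,A}|$. The average of $\ell_u$ is one. We call $|h_{u,A}|$ the *weight* of the label $A$.

**Step 4: large weights in one block.** Let $\mathcal A$ be a set of $K$ labels of a block $u$, where $1\le K\le|E|/(4k)$. We claim that
$$
\sum_{A\in\mathcal A}|h_{u,A}|\le2+4kd\le N^2. \tag{B.7}
$$
Enlarge $\mathcal A$ one label at a time, as long as some label of $u$ creates at least $2k$ new collision points in $E$. After $l$ additions, (B.5) gives $2kl<k(K+l)$, so $l<K$. The final set $\mathcal A'$ thus has fewer than $2kK\le|E|/2$ collision points in $E$.

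Suppose $v_2$ is not one of these points. Then the members of $\mathcal A'$ have distinct restrictions to $v$, and (B.6) gives
$$
\sum_{A\in\mathcal A}|h_{u,A}|\le\ell_v+\sum_{B\notin\mathcal A'}|h_{u,B}|\,\mathbf 1\{v_2\text{ is a collision point of }\mathcal A'\cup\{B\}\}.
$$
Sum over these blocks $v$, of which there are at least $s_0/2$. Each $B$ is counted at most $2kd$ times, and $\ell_u\le s_0$. This proves (B.7).

By (B.7), a block has at most $N^3$ labels of weight above $1/N$. Applying (B.7) to all of them, we find that their squared weights sum to at most $N^4$.

**Step 5: matching labels between blocks.** Partition the labels of $u$ according to their restrictions to $v$. In each class, subtract the largest weight from the total weight. Let $\chi(u,v)$ be the maximum of these differences. Then
$$
\chi(u,v)^2\le\sum_{A\ne A'}|h_{u,A}||h_{u,A'}|\,\mathbf 1\{A|_v=A'|_v\}.
$$
For a uniform block $v$, each indicator has mean at most $d/|E|\le N^{-14}$. Hence $\mathbb E_v\chi(u,v)\le N^{-7}\ell_u$.

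Call $(u,v)$ *clean* if $\chi(u,v)+\chi(v,u)\le1/N$. By Markov's inequality, at most a fraction $2N^{-6}$ of the pairs are not clean. A clean pair has two properties.

- (a) Labels of $u$ with weight above $1/N$ have distinct restrictions to $v$.
- (b) Each such label $A$ agrees with a label $B$ of $v$ for which $|h_{u,A}-h_{v,B}|\le1/N$.

Indeed, such a label is the unique heaviest member of its class, which gives (a). The signed sum over its class is nonzero, so the matching class in (B.6) is nonempty. Taking $B$ to be the heaviest member of that class gives (b).

Call a triple $(u,v,w)$ *good* if its three pairs are clean and the labels $B$ of $w$ with weight above $1/N$ have distinct arrays $(B_\lambda(u_\mu,v_\nu))_{\lambda,\mu,\nu}$.

Fix a clean pair $(u,w)$. There are at most $N\ell_w$ such labels, and by (a) their restrictions to $u$ are distinct. Over a uniform $v$, the last requirement therefore fails with probability at most
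$$
\min\{1,\ N^{-14}(N\ell_w)^2\}\le N^{-6}\ell_w .
$$
So at most a fraction $7N^{-6}$ of the triples are not good.

Call $u$ *regular* if fewer than a fraction $d^{-2}$ of the triples $(u,\cdot,\cdot)$ are not good. At most a fraction $7N^{-5}$ of the blocks are irregular.

**Step 6: in a regular block, a label of weight above $3/N$ is true.** Let $A$ be such a label of a regular block $u$. Choose blocks $v^i=(i,x_i)$ for $i\in H$, with independent uniform $x_i\in E$. The expected number of ordered pairs $i\ne j$ for which $(u,v^i,v^j)$ is not good is less than one. Fix a choice for which all these triples are good.

By (b), $A$ agrees with a label $B^i$ of $v^i$ of weight above $2/N$. For $j\ne i$, (b) also shows that $B^i$ agrees with a label $B'$ of $v^j$ of weight above $1/N$. The three agreements and symmetry give
$$
B'_\lambda(u_\mu,v^i_\nu)=B^i_\nu(u_\mu,v^j_\lambda)=A_\mu(v^i_\nu,v^j_\lambda)=B^j_\lambda(u_\mu,v^i_\nu)
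$$
for all $\lambda,\mu,\nu$. Since the triple is good, $B'=B^j$. Thus $B^i$ agrees with $B^j$, and in particular $B^i_1(j,\cdot)=B^j_1(i,\cdot)$.

Write $B^i_1=P_{z^i}(i,\cdot,\cdot)$, where $z^i$ satisfies the clauses of color $i$. The last identity shows that $z^i$ and $z^j$ coincide on each variable whose cell contains both $i$ and $j$. These assignments therefore combine into a satisfying assignment. By uniqueness it is $z^*$, and $B^i_1=P_{z^*}(i,\cdot,\cdot)$. It follows that
$$
A_\mu(i,\cdot)=B^i_1(u_\mu,\cdot)=P_{z^*}(u_\mu,i,\cdot)\qquad\text{for all }i\in H.
$$
By interpolation, $A$ is true.

**Step 7: conclusion.** By Steps 4 and 6, the squared weights outside $S_0$ sum to at most
$$
\frac{3s_0}N+7N^{-5}s_0\cdot N^4=\frac{10s_0}N .
$$
This proves (12) in the unsatisfiable case.

In the satisfiable case, let $c_u$ be the coordinate of $h$ at the true label of $u$. By (B.7), $|c_u|\le N^2$. Suppose $u$ and $v$ are regular and $(u,v)$ is clean. If $\max(|c_u|,|c_v|)>4/N$, then (b) and Step 6 give $|c_u-c_v|\le1/N$. Otherwise $|c_u-c_v|\le8/N$. With $c$ the average of the $c_u$, we obtain
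$$
\frac1{s_0}\sum_u(c_u-c)^2=\frac12\mathbb E_{u,v}(c_u-c_v)^2\le\frac{32}{N^2}+2N^4(14N^{-5}+2N^{-6})=O(1/N).
$$
This proves (12). ∎

### Proof of Lemma 2

Suppose no $\epsilon$ works. Then there is a sequence of designs satisfying (13) with $\epsilon\to0$, and there are vectors $\Delta$ in the cone of (4) with
$$
\|\Delta_{\mathbb G}\|_{2,1}=s,\qquad \|X\Delta\|_n<\kappa\sqrt s .
$$
Note that $\kappa<1$. Put
$$
F=\frac1s\sum_{j\notin\mathbb G}\|\Delta_j\|_\psi,\qquad Q=\frac1s\|\Delta_{\mathbb G^c}\|^2,\qquad \Psi=\frac1s\sum_{j\in\mathbb G}\psi(\Delta_j)\le1 .
$$
The cone condition and (6) give
$$
F^{2-q}\le\gamma\Psi Q^{1-q}. \tag{B.8}
$$

The second line of (13) gives $|c|\,\mathbb E\|a_I\|\le1+\epsilon\Lambda$. Also $\Lambda\le2+F/\bar\alpha+|c|$, so $\Lambda=O(1+F)$. The first line then gives $Q=O(1+F^2)$. Since $2-q>2-2q$, (B.8) shows that $F$ is bounded. Hence $c$ and $Q$ are bounded, and $\epsilon\Lambda\to0$.

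Given $I$, choose $j$ uniformly in $\mathbb G_I$, and put $Z=\Delta_j-m_I(\Delta)+ca_I$. Then $\mathbb E[Z\mid I]=ca_I$. By the second line of (13), $\mathbb E\|Z\|\to1$ and $\mathbb E\psi(Z)-\Psi\to0$. Put $V=\mathbb E\|Z-ca_I\|^2$. Centering reduces second moments, so the first line of (13) gives
$$
\limsup\,(V+Q)\le\kappa^2. \tag{B.9}
$$
Pass to a subsequence on which $c,F,Q,\Psi,V$ converge.

If $c\to0$, then $V\ge(\mathbb E\|Z\|-|c|\,\mathbb E\|a_I\|)^2\to1$. This contradicts (B.9).

Otherwise, the third line of (13) gives $\lim F\ge\omega\lim|c|\,\mathbb E\|a_I\|_\psi>0$. By (B.8), $\lim\Psi>0$ and
$$
\lim Q\ge\lim\Big\{\frac{(\omega\,\mathbb E\|ca_I\|_\psi)^{2-q}}{\gamma\,\mathbb E\psi(Z)}\Big\}^{1/(1-q)} .
$$
With (B.9), this gives $\limsup R_{\gamma\omega^{q-2}}(ca,Z)\le\kappa^2$. By scale invariance, that contradicts the choice of $\kappa$. ∎

### Proof of Theorem 2

Choose a profile $a$ with $\inf_ZR_\gamma(a,Z)>\kappa^2$. Let $\epsilon$ be given by Lemma 2 with $\omega=1$. Choose a rational profile $a'$ with nonzero vectors, close enough to $a$ for the observation after Lemma 2. Let $\mathcal V$ be the set of its vectors. Run Algorithm 1 for large $N$, and condition on the conclusion of Lemma 1.

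*The construction is valid.* Each group block of (14) has squared operator norm at most $1+2M^2/L\le\xi^2$, and its Gram matrix does not depend on $l$. The matrix $\mathcal L$ has at most $3TJ$ rows, and $5TJ\le s^2$. So Lemma A.2 applies. The running time and the size of the instance are $2^{o(N)}$.

*The GRCC holds in the satisfiable case.* Let $\mathbb G_i=\{(j,i,l):j\in S_0,\ l\le L\}$, so that $\beta^*=\beta^{a'}$. Fix $\Delta$. Write $\Pi\bar\Delta=h\otimes a'$ with $h\in W$, and put $\varrho=\|\bar\Delta-\Pi\bar\Delta\|$. Then
$$
\varrho\le\frac{\|\mathcal L\Delta\|}{M\sqrt L},\qquad \|a'\|\,\|h\|_1\le\frac{\|\Delta\|_{2,1}}L+\sqrt{p_0}\,\varrho .
$$
Take $c$ from (12). For large $N$,
$$
\sqrt L\,\|\bar\Delta-c\mathbf 1_{S_0}\otimes a'\|\le\frac{2p_0}M\|\mathcal L\Delta\|+\frac C{\sqrt N}\frac{\|\Delta\|_{2,1}}{\sqrt{Ls_0}}=o(1)\sqrt s\,\Lambda, \tag{B.10}
$$
uniformly in $\Delta$. We now check the three lines of (13) for $a'$, with $o(1)$ in place of $\epsilon$.

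1. The first component of (14) has norm at most $\xi\|X\Delta\|_n$. Adding (B.10) gives the first line.
2. The vector $m_i(\Delta)$ is the average of $\bar\Delta_{ji}$ over $j\in S_0$. So (B.10) and the Cauchy–Schwarz inequality give the second line.
3. The third component of (14) gives $\|\sum_{j,l}\Delta_{jil}\|\le\sqrt L\,\|\mathcal L\Delta\|/M=o(1)s\Lambda$. Hence
$$
\Big\|\sum_{j\notin S_0,\,l}\Delta_{jil}+\frac sr\,ca_i'\Big\|=o(1)s\Lambda .
$$
Apply the triangle inequality for $\|\cdot\|_\psi$ and sum over $i$ to get the third line.

Lemma 2 now gives (4).

*Deciding the formula.* Suppose an algorithm achieves (11). We may assume that $\delta$ is rational. Run the algorithm on the output of Algorithm 1, stopping it at its polynomial time bound. For each $(i,l)$, form the set
$$
U_{il}=\{j:\ \|\hat\beta_{jil}\|\ge\delta\|a_i'\|/2\}.
$$
Fix rational constants
$$
0<c_1\le1-\Big(\frac{1-\delta}{1-\delta/2}\Big)^t,\qquad c_2\ge1+(2/\delta)^t .
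$$
Accept if some $U=U_{il}$ satisfies $|U|\le c_2s_0$ and
$$
\max\Big\{\sum_{j\in U}h_j:\ h\in W,\ \|h\|_1\le s_0\Big\}\ge c_1s_0. \tag{B.11}
$$
The maximum is a linear program.

Suppose the formula is satisfiable and (11) holds. Then some $(i,l)$ satisfies
$$
\sum_j\|\hat\beta_{jil}-\beta^*_{jil}\|^t\le(1-\delta)^ts_0\|a_i'\|^t .
$$
Each $j\in S_0\setminus U_{il}$ contributes at least $(1-\delta/2)^t\|a_i'\|^t$ to this sum. Each $j\in U_{il}\setminus S_0$ contributes at least $(\delta/2)^t\|a_i'\|^t$. Therefore $|U_{il}\cap S_0|\ge c_1s_0$ and $|U_{il}|\le c_2s_0$. The vector $h=\mathbf 1_{S_0}$ shows that we accept.

Suppose the formula is unsatisfiable. By (12), the maximum in (B.11) is at most $C\sqrt{c_2/N}\,s_0<c_1s_0$ for every $U$ with $|U|\le c_2s_0$. So we reject, whatever the algorithm returns.

Repeating the algorithm $O(1/\delta)$ times decides simple formulas with bounded error in time $2^{o(N)}$. This contradicts Lemma A.1. ∎

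### Proof of Proposition 3

By the proof of Proposition 1, some profile $a$ of the form (B.2) satisfies $\inf_ZR_{\gamma\bar\alpha^{1-q}}(a,Z)>\kappa^2$. For $\gamma_2\ge\gamma_1$, we have $R_{\gamma_2}\ge(\gamma_1/\gamma_2)^{1/(1-q)}R_{\gamma_1}$. So Lemma 2 applies with $\omega=\vartheta\bar\alpha^{-(1-q)/(2-q)}$ for some $\vartheta\in(0,1)$. Choose a nearby profile $a'$ that consists of positive multiples of $v_+$ and has mean $v_+$.

Let $s$ be a large multiple of $2r$, and put $J=s^2$ and $\beta^*=\beta^{a'}$. Let $v_0$ be a constant unit vector, so that $Dv_0=0$. Let $\beta'$ vanish on $\mathbb G$ and equal $\vartheta sv_0/\{\bar\alpha(J-s)\}$ on every other group. For any $\Delta$, define
$$
c=\frac1s\sum_{j\in\mathbb G}\langle\Delta_j,v_+\rangle,\qquad w=\Delta-c(\beta^*-\beta'),
$$
$$
\mathcal L\Delta=\Big(w,\ \ s^{-1/4}\big(\textstyle\sum_{j\in\mathbb G_i}w_j\big)_{i\le r},\ \ s^{-1/4}\sum_{j\notin\mathbb G}w_j\Big).
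$$
Then $\mathcal L(\beta^*-\beta')=0$.

If $\Delta$ is a unit vector supported on one group, then $|c|\le1/s$ and the displayed sums of $w_j$ are $O(1)$. Each group block of $\mathcal L$ thus has norm at most $1+o(1)$ as $s\to\infty$. Pair the groups within each $\mathbb G_i$ and within $\mathbb G^c$. By symmetry, Lemma A.2 applies and gives a design with $X\beta'=X\beta^*$.

Since $\|\beta'\|=O(1)$, the first line of (13) holds for $a'$ with $\epsilon=o(1)$. The sums over $\mathbb G_i$ give the second line. The sum over $\mathbb G^c$ gives
$$
\Big\|\sum_{j\notin\mathbb G}\Delta_j+\frac{c\vartheta s}{\bar\alpha}v_0\Big\|=o(1)s\Lambda .
$$
The third line follows from $\|v_0\|_\psi\ge\bar\alpha^{1/(2-q)}$ and $\mathbb E\|a'_I\|_\psi=1$. Hence (4) holds.

Let $\Omega_1(\beta)=\sum_j\{\alpha\|\beta_j\|+(1-\alpha)\|D\beta_j\|\}$. Since $\|D\|_2\ge1$, we have $\Omega_1(\beta')\le\vartheta\,\Omega_1(\beta^*)$. Let $\hat\beta$ be a minimizer. The vector $\hat\beta-\beta^*+\beta'$ has the same fitted values, so
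$$
\Omega_1(\beta^*)-\Omega_1(\hat\beta-\beta^*)\le\Omega_1(\hat\beta)\le\Omega_1(\hat\beta-\beta^*)+\vartheta\,\Omega_1(\beta^*).
$$
Thus $\Omega_1(\hat\beta-\beta^*)\ge(1-\vartheta)\Omega_1(\beta^*)/2$. The claim follows from $\alpha\|\cdot\|_{2,1}\le\Omega_1\le2\|\cdot\|_{2,1}$. ∎

## References

1. W. Xie, H. Yang. NS³R: A knowledge-driven nonconvex square-root regularization framework for joint group sparsity and structured smoothness. arXiv:2610.35428, 2026.
2. A. Belloni, V. Chernozhukov, L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98, 2011.
3. F. Bunea, J. Lederer, Y. She. The group square-root lasso: theoretical properties and fast algorithms. *IEEE Trans. Inform. Theory* 60, 2014.
4. W. Xie, H. Yang. The structured smooth adjustment for square-root regularization: theory, algorithm and applications. *Knowledge-Based Systems*, 2020.
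5. Y. Hu, C. Li, K. Meng, J. Qin, X. Yang. Group sparse optimization via $\ell_{p,q}$ regularization. *J. Mach. Learn. Res.* 18, 2017.
6. X. Li, Y. Hu, C. Li, X. Yang, T. Jiang. Sparse estimation via $\ell_q$ optimization method in high-dimensional linear regression. arXiv:1911.05073, 2019.
7. D. Ge, X. Jiang, Y. Ye. A note on the complexity of $L_p$ minimization. *Math. Program.* 129, 2011.
8. X. Chen, D. Ge, Z. Wang, Y. Ye. Complexity of unconstrained $L_2$–$L_p$ minimization. *Math. Program.* 143, 2014.
9. Y. Zhang, M. J. Wainwright, M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
10. A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645, 2024.
11. H. Lin, V. Mirrokni, D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
12. M. Rudelson, S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory* 59, 2013.
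13. R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 2016.
14. G. Lecué, S. Mendelson. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19, 2017.
15. G. Obozinski, F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.
16. S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* 54, 1997.
17. R. Raz, S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.
18. S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
19. J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.
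20. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
21. V. Bhattiprolu. Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531, 2026.
22. C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. System Sci.* 74, 2008.
23. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.
24. M. O. Rabin, J. O. Shallit. Randomized algorithms in number theory. *Comm. Pure Appl. Math.* 39, 1986.
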